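# Polynomial-time Posterior Sampling for Doubly-intractable Dense Graphical Models Without Simulating the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian computation for doubly-intractable graphical models usually rests on simulation from the model. Chen, Chakraborty and Bhadra (2025) proposed to work from the underlying independence model instead, but their importance weights have exponentially large variance when the interactions are dense. We prove that simulation can be avoided at polynomial cost. We consider pairwise models on $p$ variables with a symmetric single-site law, an unknown interaction matrix, and a Gaussian prior of mean-field scale. Throughout the paramagnetic phase, and for every polynomial sample size, we give a polynomial-time algorithm whose output is within any prescribed inverse-polynomial total variation distance of the true posterior, with high probability over the data. This covers the Sherrington–Kirkpatrick model at every inverse temperature $\beta<1$. It also covers a three-state model for which we prove that Gibbs sampling needs exponential time and that no stable sampler exists.

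## 1 INTRODUCTION

A pairwise exponential family graphical model on $p$ variables has a density of the form
$$\frac{f(x;\theta)}{z(\theta)},\qquad x=(x_1,\dots,x_p),$$
where the symmetric matrix $\theta$ holds the interactions. For discrete variables, $z(\theta)$ is a sum of exponentially many terms. Given $n$ observations, the posterior contains the factor $z(\theta)^{-n}$, so neither a Metropolis–Hastings ratio nor a Langevin drift is directly available.

The usual remedy is to simulate new data from the model at each parameter value visited. Chen, Chakraborty and Bhadra (2025) aim to remove this inner simulation in high dimensions. Their work raises two questions. Can the posterior be sampled in polynomial time with no such simulation? Can this be done even where the simulation itself breaks down? We answer both affirmatively for dense models with a Gaussian prior.

### 1.1 Related Works

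**MCMC for intractable models:** The methods of Møller et al. (2006) and Murray et al. (2006) need exact draws from the model. Liang (2010) substitutes a Gibbs chain started at the data. Chen, Chakraborty and Bhadra (2025) build pseudo-marginal and noisy chains from importance samples of the independence model. For the $\pm1$ model below with $\beta<1/2$, their Proposition 2 gives these weights a relative variance of $\exp\{\beta^2p/2+O_P(1)\}$. Murray and Ghahramani (2004) studied deterministic approximations of $z$ inside MCMC empirically.

**Algorithms for mean-field spin glasses:** For the Sherrington–Kirkpatrick (SK) model with $\beta<1/4$, Gibbs sampling mixes rapidly on a convex set of parameters carrying most of the prior (Eldan et al., 2022). For all $\beta<1$, a *typical* instance can now be simulated (Lee et al., 2026; Du et al., 2026; Hou et al., 2026). Its normalizing constant can be approximated in quasipolynomial time (Bencs et al., 2025) and in polynomial time (Harbuzova et al., 2026; Wu, 2026; Herman et al., 2026). These counting results concern the regime where $z$ has bounded relative variance. None of them directly yields a posterior sampler, because a chain on its way to the posterior need not pass through typical instances. To our knowledge, Theorem 2 is new even for the SK model.

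**Gaussian approximations:** Our convex surrogate is a version of the adaptive TAP free energy of Opper and Winther (2001). Cumulant corrections to such approximations were developed formally by Opper et al. (2013). El Alaoui and Gaitonde (2024) proved that the SK covariance is within $O(1)$ of a resolvent in Frobenius norm. We need the next term of that approximation.

### 1.2 Key Intuition

Two pairwise models are tractable: the independence model and the Gaussian graphical model. We expand the first in an Edgeworth series around independent Gaussians. Each term of the resulting series for $z(\theta)$ is a moment of a Gaussian graphical model. A constant number of terms gives any inverse-polynomial accuracy for most $\theta$ under the prior. Since the posterior averages to the prior, the series is also accurate at most posterior draws.

The main difficulty is to reach those draws, and we resolve it by matching two scales. The series remains accurate on a whole Frobenius ball of radius of order $\sqrt{\log p/p}$ around a typical parameter. A globally convex surrogate for $\log z$ brings us within order $\sqrt{1/p}$ of a true posterior draw. A Langevin chain started there shadows a true posterior chain, stays inside the region of accuracy, and contracts onto that chain.

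### 1.3 Summary of Contributions

1. We approximate $z$ and its gradient in deterministic polynomial time throughout the paramagnetic phase, even where $z$ has exponentially large relative variance (Theorem 1).
2. We sample the posterior in total variation and in polynomial time, without drawing any configuration from the model (Theorem 2).
3. We exhibit a model covered by Theorem 2 in which Gibbs sampling and all stable samplers fail (Theorem 3).

## 2 BACKGROUND

### 2.1 The Model and the Prior

Let $\nu$ be a symmetric, finitely supported law on $\mathbb R$ with variance one. The independence model is the product $\nu^p$. Symmetric matrices carry the Frobenius norm $\|\cdot\|$, and gradients refer to this geometry. The prior is
$$\pi=\pi_\beta=N\big(0,\tau^2\,\mathrm{Id}\big),\qquad \tau^2=2\beta^2/p .$$
Thus the entries $\theta_{jk}$, $j\le k$, are independent, with variance $\beta^2/p$ off the diagonal and $2\beta^2/p$ on it. The model is
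$$P_\theta(dx)=\frac{f(x;\theta)}{z(\theta)}\,\nu^p(dx),\qquad f(x;\theta)=\exp\Big\{\tfrac12x^\top\theta x-\tfrac{\beta^2}{4p}\|x\|^4\Big\}. \tag{2.1}$$
The last term is a known pairwise term free of $\theta$. It centers the prior at the independence model, in the sense that $\mathbb E_\pi f(x;\theta)=1$. For Ising spins, where $\nu$ is uniform on $\{\pm1\}$, it is constant and (2.1) is the SK model.

Write $A=\log z$. Given data $\mathcal D=\{x^{(1)},\dots,x^{(n)}\}$, the posterior is $\Pi\propto e^{-U}$, where
$$U(\theta)=\frac{\|\theta\|^2}{2\tau^2}-\frac12\sum_{l=1}^n x^{(l)\top}\theta x^{(l)}+nA(\theta). \tag{2.2}$$
Probabilities over $\mathcal D$ refer to the Bayesian model: a true parameter is drawn from $\pi$, and the observations are i.i.d. from the corresponding $P_\theta$. In particular,
$$\mathbb E_{\mathcal D}\,\Pi=\pi. \tag{2.3}$$

### 2.2 The Paramagnetic Phase

We display $\beta$ as a subscript when it varies. Gaussian integration gives, for $\beta<\beta'$,
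$$\mathbb E_\pi f(x;\theta)f(y;\theta)=e^{\beta^2\langle x,y\rangle^2/2p},\qquad f_\beta(x;\theta)=\mathbb E f_{\beta'}(x;\theta+W),\quad W\sim\pi_{\sqrt{\beta'^2-\beta^2}}. \tag{2.4}$$
By Jensen's inequality, $\mathbb E_\pi A$ is nonpositive and nonincreasing in $\beta$. The paramagnetic phase is the range $\beta<\beta_c$, where
$$\beta_c(\nu)=\sup\{\beta\in(0,1]:\ p^{-1}\mathbb E_\pi A\to0\}.$$
The second moment method shows that $\beta_c>0$ always, and that $\beta_c=1$ for Ising spins.

From now on $\nu$ and $0<\beta<\beta_c$ are fixed and $p$ is large. Put $\lambda=1+\beta^2$, fix $\lambda_0\in(2\beta,\lambda)$, and let $\mathcal K=\{\|\theta\|_{\rm op}\le\lambda_0\}$. Running times count real arithmetic operations and standard normal draws.

## 3 A DETERMINISTIC ESTIMATE OF THE NORMALIZING CONSTANT

Let $\gamma=N(0,1)$. Let $H_\alpha$ be the monic Hermite polynomials on $\mathbb R^p$, and put $h_\alpha=H_\alpha/\sqrt{\alpha!}$ and $c_\alpha=\int h_\alpha\,d\nu^p$. For an integer $K$, define
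$$w_K=\sum_{|\alpha|\le K}c_\alpha h_\alpha,\qquad \hat z_K(\theta)=\int f(x;\theta)\,w_K(x)\,\gamma^p(dx).$$
The signed measure $w_K\gamma^p$ matches all moments of the independence model up to degree $K$.

This integral reduces to one dimension. For $t\sim N(0,1)$,
$$e^{-\beta^2\|x\|^4/4p}=e^{\beta^2p/4-\beta^2\|x\|^2/2}\;\mathbb E_t\,e^{i\tau t(\|x\|^2-p)/2}.$$
Hence, for $\theta\in\mathcal K$ and $\Sigma_t=((\lambda-i\tau t)I-\theta)^{-1}$,
$$\hat z_K(\theta)=\mathbb E_t[\zeta_tV_t], \tag{3.1}$$
where
$$\zeta_t=e^{\beta^2p/4-i\tau tp/2}\det(\Sigma_t)^{1/2},\qquad V_t=\sum_{|\alpha|\le K}\frac{c_\alpha}{\sqrt{\alpha!}}\,\partial_u^\alpha e^{u^\top(\Sigma_t-I)u/2}\Big|_{u=0}.$$
The square root is the product of the principal square roots of the eigenvalues. The polynomial $V_t$ has $O(p^K)$ terms.

**Proposition 1.** *There are $\eta,C_1>0$, not depending on $K$, with the following property. For each $K$ there are a function $F_K\ge0$ with $\|F_K\|_{L^{1+\eta}(\pi)}\le C_Kp^{-(K+1)/8}$ and an event of prior probability at least $1-e^{-cp}$ on which, for all $\|v\|\le p^{-1/4}$,*
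$$|(z-\hat z_K)(\theta+v)|+p^{-1/2}\|\nabla(z-\hat z_K)(\theta+v)\|\le e^{C_1p\|v\|^2}F_K(\theta).$$

For $b>0$, let $r_b=\sqrt{b\log p/p}$. Let $\mathcal G_{b,K}$ be the set of $\theta$ such that every $\vartheta$ with $\|\vartheta-\theta\|\le r_b$ lies in $\mathcal K$ and satisfies
$$z(\vartheta)\ge 1/p,\qquad \Big|\frac{\hat z_K(\vartheta)}{z(\vartheta)}-1\Big|\le p^{-b},\qquad \|\nabla\log\hat z_K(\vartheta)-\nabla A(\vartheta)\|\le p^{-b}.$$

**Theorem 1.** *For every $b>0$ there is $K$ such that $\pi(\mathcal G_{b,K})\ge1-p^{-b}$ for all large $p$. On $\mathcal K$, both $\hat z_K$ and $\nabla\hat z_K$ can be computed within $e^{-p}$ in deterministic polynomial time.*

Proofs of all results are collected in Supplementary Section S.1.

## 4 THE TWO-STAGE SAMPLER

### 4.1 A Convex Surrogate

Let $M=2\nabla A=\int xx^\top dP_\theta$ and $\kappa=\int x^4d\nu-3$. Note that $\kappa\ge-2$, with equality only for Ising spins. On $\mathcal K$, set $\Sigma=(\lambda I-\theta)^{-1}$ and $G=\mathrm{diag}(\Sigma)-I$, where $\mathrm{diag}$ sets the off-diagonal entries to zero.

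**Proposition 2.** $\ \mathbb E_\pi\big[\|M-\Sigma-\tfrac\kappa2\Sigma G\Sigma\|\,1_{\mathcal K}\big]\le Cp^{-1/2}$.

We now match this approximation with the gradient of a globally convex function. Fix a smooth $\varphi:\mathbb R\to\mathbb R$ equal to $-\frac12\log(\lambda-u)$ on a neighborhood of $[-\lambda_0,\lambda_0]$, with $\varphi''>0$ and $\varphi'''$ compactly supported. Put $\Phi(\theta)=\operatorname{tr}\varphi(\theta)$.

If $\kappa\ge0$, fix a smooth convex $\chi$ with $\chi(u)=u^2$ near zero, $\chi''\le2$, and $\sup|\chi'|$ sufficiently small. If $\kappa<0$, put $\omega=-\frac12-\frac1\kappa\ge0$. Define
$$B(\theta)=\begin{cases}\Phi(\theta)+\frac\kappa8\sum_j\chi\big(2\varphi'(\theta)_{jj}-1\big),&\kappa\ge0,\\[4pt] \min_{D\text{ diagonal}}\big\{\Phi(\theta-D)+\frac12\operatorname{tr}D+\frac\omega2\|D\|^2\big\},&\kappa<0.\end{cases}$$
Let $\widetilde\Pi$ be the law obtained by replacing $A$ with $B$ in (2.2), and let $W_1$ denote the Wasserstein distance for the Frobenius norm.

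**Proposition 3.** *The function $B$ is convex with $C$-Lipschitz gradient, and $\mathbb E_{\mathcal D}W_1(\Pi,\widetilde\Pi)\le Cp^{-1/2}$ uniformly in $n\ge1$.*

### 4.2 The Sampler

> **Algorithm 1: Two-stage sampler**
>
> **Input:** $\mathcal D$ [data], $K$ [order of the series], $N$ [number of steps], $\varepsilon$ [tolerance]
>
> **Output:** $\theta_N$
>
> 1. Draw $\theta_0$ from $\widetilde\Pi$, within total variation $\varepsilon$, by the Langevin algorithm.
> 2. Set $h=1/N$, and let $\widehat U$ be (2.2) with $A$ replaced by $\log\hat z_K$.
> 3. For $k=0,\dots,N-1$, draw $\xi_k\sim N(0,\mathrm{Id})$ and set $\theta_{k+1}=\theta_k-h\nabla\widehat U(\theta_k)+\sqrt{2h}\,\xi_k$.
>
> If $\theta_k\notin\mathcal K$, or the computed $\hat z_K(\theta_k)$ is below $1/(2p)$, stop and return $0$.

The following is our main result.

**Theorem 2.** *Let $\beta<\beta_c(\nu)$ and $a\ge1$. There is a choice of $K,N,\varepsilon$ for which Algorithm 1 runs in time polynomial in $p$ and has the following guarantee. For every $1\le n\le p^a$, with probability at least $1-C/\sqrt{\log p}$ over $\mathcal D$,*
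$$\big\|\mathrm{Law}(\theta_N\mid\mathcal D)-\Pi\big\|_{TV}\le p^{-a}.$$

The theorem includes a single observation, the proportional regime $n\asymp p$, and sample sizes far above the number of parameters. The only random inputs of the algorithm are Gaussian variables.

## 5 A MODEL THAT RESISTS SIMULATION

Consider three-state variables that are usually zero:
$$\nu=(1-\rho)\delta_0+\tfrac\rho2\big(\delta_{1/\sqrt\rho}+\delta_{-1/\sqrt\rho}\big),\qquad\beta^2=\tfrac52\rho\log(1/\rho).$$

**Theorem 3.** *For every sufficiently small fixed $\rho$, there is $c>0$ such that the following hold.*

1. *$\beta<\beta_c(\nu)$, so Theorems 1 and 2 apply.*
2. *Draw $\theta\sim\pi$ and $x\sim P_\theta$. With probability tending to one, every Markov chain started at $x$, whose steps preserve $P_\theta$ and change at most one coordinate, stays at total variation distance $1-o(1)$ from $P_\theta$ for $e^{cp}$ steps.*
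3. *Let $Y(\theta,\xi)$ be any sampler, with random seed $\xi$, such that $\mathbb E_\pi\|\mathrm{Law}(Y(\theta,\xi)\mid\theta)-P_\theta\|_{TV}\to0$. Fix any $s\in(0,1)$ and let $\theta_s=\sqrt{1-s^2}\,\theta+s\theta'$, with $\theta,\theta'$ independent draws from $\pi$. With probability tending to one, $Y(\theta,\xi)$ and $Y(\theta_s,\xi)$ differ in more than $cp$ coordinates.*

Part 2 says that an inner Gibbs chain started at an observation cannot produce a fresh draw in subexponential time. In part 3 the constant $c$ does not depend on $s$, so no sampler that is stable in the sense of El Alaoui et al. (2022) is accurate in total variation. The mechanism is shattering, which El Alaoui et al. (2023) used for the same purpose in spherical spin glasses.

## 6 CONCLUSIONS

For dense pairwise models in the paramagnetic phase, the doubly-intractable posterior can be sampled in polynomial time from the moments of the independence model and Gaussian linear algebra. This remains true in a regime where Gibbs sampling and stable samplers fail to simulate the model.

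The result has several limits. It assumes a Gaussian prior and a known symmetric single-site law, so it does not cover the Laplace prior or the external fields of Chen, Chakraborty and Bhadra (2025). The guarantee is approximate and holds for data from the Bayesian model, and our bound on the probability of exceptional data decays slowly. The exponent of the running time depends on $a$, $\beta$ and $\nu$. We have not optimized it, and we report no experiments. Theorem 3 excludes two classes of simulators, not every polynomial-time algorithm.

# SUPPLEMENTARY MATERIAL

## S.1 Proofs

Constants $c,C>0$ do not depend on $p$ or $n$, and $\|\cdot\|_q$ is the $L^q$ norm under the relevant prior. We use the standard bound $\pi(\|\theta\|_{\rm op}>2\beta+\delta)\le e^{-cp}$ for fixed $\delta>0$.

Since the spins are bounded, $\|\nabla A\|\le Cp$ and $0\preceq\nabla^2A\preceq Cp^2\,\mathrm{Id}$. Gaussian concentration therefore gives
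$$\pi(|A-\mathbb E_\pi A|>u)\le2e^{-cu^2/p}. \tag{S.1}$$

The *planted law* is $Q(dx,d\theta)=f(x;\theta)\nu^p(dx)\pi(d\theta)$. Under $Q$,
$$x\sim\nu^p,\qquad \theta=W+\tfrac{\beta^2}{p}xx^\top,$$
with $W\sim\pi$ independent of $x$. The marginal law of $\theta$ is $z\,d\pi$. We write $R=\langle x,y\rangle/p$ for the overlap of two configurations.

### S.1.1 Two Lemmas

The first lemma is where the assumption $\beta<\beta_c$ enters. Overlap bounds like part (ii) appear in El Alaoui et al. (2020). We give a direct proof from our definition of $\beta_c$.

**Lemma S.1.** *Let $\beta<\beta_c$.*

*(i) For each $\delta>0$, $Q(A>\delta p)\le e^{-cp}$.*

*(ii) Let $(x,\theta)\sim Q$, and draw $y\sim P_\theta$ independently of $x$ given $\theta$. For each $\epsilon>0$, $Q(|R|>\epsilon)\le e^{-cp}$.*

*(iii) For some $\eta\in(0,1]$, we can write $z=z'+z''$ with $\|z'\|_2\le C$ and $\|z''\|_{1+\eta}\le e^{-cp}$.*

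*Proof.* (i) Under $Q$, $A$ is $Cp$-Lipschitz in $W$, and changing one coordinate of $x$ changes $A$ by $O(1)$. Gaussian concentration and the bounded differences inequality give
$$Q(|A-\mathbb E_QA|>\delta p)\le4e^{-c\delta^2p}.$$
So it suffices to show $\limsup\mathbb E_QA/p\le0$.

Suppose instead that $\mathbb E_QA>2\delta p$ along a subsequence. Then $\mathbb E_\pi[z;A\le\delta p]=Q(A\le\delta p)\le e^{-c'p}$. Also $\pi(A>\delta p)\le e^{-\delta p}$. By Markov's inequality, $\pi(A>-c'p/2)\to0$. Together with (S.1), this contradicts $\mathbb E_\pi A/p\to0$.

(ii) Fix $\beta'\in(\beta,\beta_c)$ and put $s^2=\beta'^2-\beta^2$. Add a second observation $\theta'=W'+s^2xx^\top/p$, with $W'\sim\pi_s$ independent. The density of $(\theta,\theta')$ with respect to $\pi_\beta\otimes\pi_s$ is $z_{\beta'}(\theta+\theta')$, and $\theta+\theta'$ has the planted law at $\beta'$.

Consider the event $E=\{y^\top\theta'y\ge s^2\epsilon^2p\}$. Under $\pi_\beta\otimes\pi_s$, the draw $y\sim P_\theta$ is independent of $\theta'$, so $E$ has probability at most $e^{-c_1p}$. Part (i) at $\beta'$, with $\delta=c_1/2$, gives
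$$Q(E)\le e^{-c_1p/2}+e^{-cp}.$$
On the other hand, under $Q$ we have $y^\top\theta'y=y^\top W'y+s^2pR^2$, with $W'$ independent of $(x,y)$. Hence $Q(E)\ge\frac12Q(|R|>\epsilon)$.

(iii) For independent $x,y\sim\nu^p$, Bernstein's inequality gives $\mathbb P(|R|\ge r)\le2e^{-pr^2(1-Cr)/2}$. Since $\beta<1$, we can fix $\epsilon$ with $\mathbb E[e^{\beta^2pR^2/2};|R|\le\epsilon]\le C$. Set
$$z_x=\int_{|R|>\epsilon}f(y;\theta)\,\nu^p(dy),\qquad z'=\int f(x;\theta)1\{z_x\le1\}\,\nu^p(dx),\qquad z''=z-z'\ge0.$$
In $\mathbb E_\pi z'^2$, the pairs with $|R|\le\epsilon$ contribute at most $C$ by (2.4). The remaining pairs contribute at most $\mathbb E_\pi\int f(x;\theta)\,z_x1\{z_x\le1\}\,\nu^p(dx)\le1$.

By (i) and (ii), for small $\delta$,
$$\|z''\|_1=Q(z_x>1)\le Q(A>\delta p)+e^{\delta p}\,\mathbb E_Q[z_x/z]\le e^{-cp}.$$
Finally, $\|z''\|_2\le\|z\|_2\le e^{Cp}$. Interpolating between $L^1$ and $L^2$ gives the claim for small $\eta$. ∎

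Let $f_k(x;\cdot)$ be the projection of $f(x;\cdot)$ onto the $k$th Wiener chaos of $\pi$. It is a polynomial in $x$, and
$$\mathbb E_\pi f_k(x;\theta)f_k(y;\theta)=\frac1{k!}\Big(\frac{\beta^2\langle x,y\rangle^2}{2p}\Big)^k. \tag{S.2}$$
Put $\Delta=\nu^p-w_K\gamma^p$, a signed measure of total mass zero.

**Lemma S.2.** *There are $c_0,C_0>0$, depending only on $\nu$, such that for $1\le k\le c_0p$,*
$$\Big\|\int f_k\,d\Delta\Big\|_2^2\le C\beta^{2k}e^{C_0k^2/p}\,(k^2/p)^{(K+1)/4}.$$

*Proof.* In one dimension, set
$$q_j(t)=\sum_{i\le j}t^i\Big(\int h_i\,d\nu\Big)\Big(\int x^jh_i\,d\gamma\Big).$$
Then $(q_0,q_1,q_2,q_3)=(1,0,1,0)$. Cramér's inequality $|h_i(x)|\le1.1\,e^{x^2/4}$ bounds $\int h_i\,d\nu$ uniformly in $i$. By Cauchy–Schwarz, $|q_j(t)|\le(C|t|)^j\sqrt{j!}$ for complex $|t|\ge1$.

Define $\psi(t,t',s)=\sum_js^jq_j(t)q_j(t')/j!$. If $|t|=|t'|=T\ge2$ and $|s|T^2$ is below a small constant, the series converges and
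$$|\psi|^p\le\exp\{p|s|^2/2+Cp|s|^4T^8\}.$$
The coefficient of $s^{2k}/(2k)!$ in $\psi^p$ is the finite sum
$$\sum_{\alpha,\alpha'}t^{|\alpha|}t'^{|\alpha'|}c_\alpha c_{\alpha'}\iint\langle x,y\rangle^{2k}h_\alpha(x)h_{\alpha'}(y)\,d\gamma^p\,d\gamma^p.$$
For any polynomial $P$, we have $\int P\,d\Delta=\sum_{|\alpha|>K}c_\alpha\int Ph_\alpha\,d\gamma^p$. So $\iint\langle x,y\rangle^{2k}d\Delta\,d\Delta$ is the sum of the terms above with $|\alpha|,|\alpha'|>K$, evaluated at $t=t'=1$. Cauchy's estimates in the three variables give, for real $s>0$,
$$\Big|\iint\langle x,y\rangle^{2k}d\Delta\,d\Delta\Big|\le4\,(2k)!\,s^{-2k}\,T^{-2(K+1)}\exp\{ps^2/2+Cps^4T^8\}.$$

Take $s^2=2k/p$ and $T^8=\max(2^8,p/k^2)$. Then $sT^2$ is small when $c_0$ is small, and $ps^4T^8\le4+2^{10}k^2/p$. Also $T^{-2(K+1)}\le(k^2/p)^{(K+1)/4}$. Multiply by $(\beta^2/2p)^k/k!$ as in (S.2), and use $(2k)!/k!\le C(4k/e)^k$. ∎

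### S.1.2 Proof of Proposition 1

Fix $\beta<\beta_1<\beta_2<\beta_c$, and take $\eta$ from Lemma S.1(iii) at $\beta_2$. Fix $b_0>1$ with $b_0\beta_2^2<1$. Split $w_K\gamma^p=\mu_{\rm in}+\mu_{\rm out}$, where $\mu_{\rm in}$ is the restriction to $\|x\|^2\le b_0p$.

We have $\int w_K^2\,d\gamma^p\le C_Kp^K$. Cauchy–Schwarz and a chi-square tail bound then give $\delta_0>0$ with
$$\int e^{\delta_0\|x\|^2}\,d|\mu_{\rm out}|\le e^{-cp}. \tag{S.3}$$
For $\beta'\in\{\beta,\beta_1,\beta_2\}$, let $E_{\beta'}=\int f_{\beta'}\,d(\nu^p-\mu_{\rm in})$.

*Step 1: high degrees.* Use (2.4) and $2|w_K(x)w_K(y)|\le w_K(x)^2+w_K(y)^2$, and integrate out the variable that carries no weight. This gives
$$\Big\|\int f_{\beta_2}\,d\mu_{\rm in}\Big\|_2^2\le(1-b_0\beta_2^2)^{-1/2}\int w_K^2\,d\gamma^p.$$
By Lemma S.1(iii), $E_{\beta_2}=u+z''$ with $\|u\|_2\le C_Kp^{K/2}$ and $\|z''\|_{1+\eta}\le e^{-cp}$.

By (2.4), $E_{\beta_1}$ is obtained from $E_{\beta_2}$ by Gaussian averaging. This averaging is a contraction from $L^q(\pi_{\beta_2})$ to $L^q(\pi_{\beta_1})$. It maps the $k$th chaos to the $k$th chaos and multiplies its norm by $(\beta_1/\beta_2)^k$.

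Hypercontractivity states that $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for polynomials of degree at most $k$ and $q\ge2$ (Janson, 1997, Chapter 5). By duality, the projection onto degrees at most $k$ has norm at most $\eta^{-k/2}$ from $L^{1+\eta}$ to $L^2$. So for $k_0=\lfloor\delta p\rfloor$, with $\delta$ a small constant,
$$\|E_{\beta_1}-E_{\beta_1}^{\le k_0}\|_{1+\eta}\le(\beta_1/\beta_2)^{k_0}\|u\|_2+(1+\eta^{-k_0/2})\|z''\|_{1+\eta}\le e^{-cp}.$$

*Step 2: low degrees.* The $k$th chaos component of $E_{\beta_1}$ is $\int f_k\,d\Delta+\int f_k\,d\mu_{\rm out}$. By (S.2) and the inequality $y^k/\sqrt{k!}\le e^{y\sqrt k}$, we have $\|f_k(x;\cdot)\|_2\le e^{\sqrt\delta\|x\|^2}$ for $k\le k_0$.

Decrease $\delta$ so that $\sqrt\delta\le\delta_0$, $\delta\le c_0$ and $\beta_1^2e^{C_0\delta}<1$. The $\mu_{\rm out}$ terms are exponentially small by (S.3). The bounds of Lemma S.2 sum over $k\le k_0$ to at most $C_Kp^{-(K+1)/4}$. With Step 1,
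$$\|E_{\beta_1}\|_{1+\eta}\le C_Kp^{-(K+1)/8}.$$

*Step 3: uniformity in $v$.* Let $W\sim N(0,\sigma^2\mathrm{Id})$ with $\sigma^2=2(\beta_1^2-\beta^2)/p$. By (2.4) and a change of variables,
$$E_\beta(\theta+v)=\mathbb E_W\Big[E_{\beta_1}(\theta+W)\,e^{\langle W,v\rangle/\sigma^2-\|v\|^2/2\sigma^2}\Big].$$
Differentiating in a unit direction $e$ inserts the factor $\langle W-v,e\rangle/\sigma^2$. Hölder's inequality then gives, for all $v$,
$$|E_\beta(\theta+v)|+p^{-1/2}\|\nabla E_\beta(\theta+v)\|\le e^{C_1p\|v\|^2}F(\theta),\qquad F(\theta)=C\big(\mathbb E_W|E_{\beta_1}(\theta+W)|^{1+\eta}\big)^{\frac1{1+\eta}}. \tag{S.4}$$
Here $C_1$ depends only on $\eta,\beta,\beta_1$, and $\|F\|_{1+\eta}=C\|E_{\beta_1}\|_{1+\eta}$.

Finally, $z-\hat z_K=E_\beta-\int f\,d\mu_{\rm out}$. For $\|v\|\le p^{-1/4}$, the last integral and its gradient at $\theta+v$ are bounded by $C\int f(x;\theta)e^{\delta_0\|x\|^2}d|\mu_{\rm out}|$. By (S.3) and Markov's inequality, this is at most $e^{-cp}$ outside an event of probability $e^{-cp}$. Take $F_K=F+2e^{-cp}$. ∎

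### S.1.3 Proof of Theorem 1

We first bound $z$ from below, by the convexity argument of Talagrand (2003). Lemma S.1(iii) bounds $\|z\|_{1+\eta}$ by a constant at both $\beta$ and $\beta_1$, after decreasing $\eta$ if necessary. Since $\mathbb E_\pi z=1$, Hölder's inequality gives $\pi(z\ge1/2)\ge c$. The argument for (S.4), applied to $z$, gives $\mathbb E_\pi\|\nabla z\|\le C\sqrt p$.

Hence $\mathcal A=\{z\ge1/2,\ \|\nabla A\|\le C\sqrt p\}$ has prior probability at least $c/2$ when $C$ is large. Convexity of $A$ yields, for every $\theta$,
$$A(\theta)\ge-\log2-C\sqrt p\;\mathrm{dist}(\theta,\mathcal A).$$
By Gaussian concentration, $\pi(\sqrt p\,\mathrm{dist}(\theta,\mathcal A)>u)\le Ce^{-cu^2}$. This has two consequences. First,
$$\|1/z\|_q\le C_q\quad\text{for all }q<\infty. \tag{S.5}$$
Second, outside an event of probability $p^{-b-1}$, we have $z\ge e^{-C_b\sqrt{\log p}}\ge1/p$ on the whole ball of radius $r_b$ around $\theta$. That ball lies in $\mathcal K$ outside an event of probability $e^{-cp}$.

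Next apply Proposition 1 and Markov's inequality. Outside an event of probability $C_Kp^{-(K+1)/16}$, both $|z-\hat z_K|$ and $\|\nabla(z-\hat z_K)\|$ are at most $p^{1+C_1b-(K+1)/16}$ on the ball. Moreover,
$$\nabla\log\hat z_K-\nabla A=\frac{\nabla(\hat z_K-z)-(\hat z_K-z)\nabla A}{\hat z_K},\qquad\|\nabla A\|\le Cp.$$
Since $C_1$ does not depend on $K$, a sufficiently large $K$ proves the first claim.

For the second claim, consider $e^{-t^2/2}\zeta_tV_t$ and its gradient in $\theta$. For $\theta\in\mathcal K$, both are analytic in the strip $|\mathrm{Im}\,t|\le1$ and bounded there by $e^{Cp-(\mathrm{Re}\,t)^2/2}$. The trapezoidal rule on $[-p,p]$ with mesh $p^{-2}$ therefore has error at most $e^{-cp^2}$. Each node costs polynomial time. ∎

### S.1.4 Proof of Proposition 2

Write $X=O_*(u)$ if $\|X1_{\mathcal K}\|_q\le C_qu$ for every $q<\infty$, using the Frobenius norm when $X$ is a matrix. Bounds involving $t$ may carry a polynomial factor in $|t|$, which is harmless under $\mathbb E_t$. Let $g_j=G_{jj}$.

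Let $F$ be smooth, compactly supported, and analytic near $[-2\beta,2\beta]$. The map $\theta\mapsto F(\theta)$ is Lipschitz in Frobenius norm. So $\sqrt p\,F(\theta)_{jj}$ and $\operatorname{tr}F(\theta)$ have sub-Gaussian fluctuations of constant order.

Let $\mu_{sc}$ be the semicircle law on $[-2\beta,2\beta]$. The difference $\operatorname{tr}F(\theta)-p\int F\,d\mu_{sc}$ converges in distribution (Bai and Yao, 2005), so by concentration its mean is $O(1)$. For $\beta<1$,
$$\int\frac{d\mu_{sc}(u)}{\lambda-u}=1,\qquad\int\log(\lambda-u)\,d\mu_{sc}(u)=\frac{\beta^2}2.$$
Apply these facts to extensions of $(\lambda-u)^{-1}$, $(\lambda-u)^{-2}$ and $\log(\lambda-u)$ from $[-\lambda_0,\lambda_0]$, and use exchangeability of the indices. For a bounded deterministic number $s_p$, we obtain
$$\sum_jg_j=O_*(1),\quad g_j=O_*(p^{-1/2}),\quad(\Sigma^2)_{jj}-s_p=O_*(p^{-1/2}),\quad\zeta_0=O_*(1). \tag{S.6}$$
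In particular, $\sum_jg_j(\Sigma^2)_{jj}=O_*(1)$.

Let $G_t=\mathrm{diag}(\Sigma_t)-I$ and $\kappa_6=\int H_6\,d\nu$. In (3.1), $V_t=1$ for $K=3$, while for $K=7$,
$$V_t=1+\tfrac\kappa8\operatorname{tr}G_t^2+\tfrac{\kappa_6}{48}\operatorname{tr}G_t^3.$$
From here on $V_t$ denotes this last expression. Differentiating (3.1) gives
$$2\nabla\hat z_7=\mathbb E_t\,\zeta_t\Big[V_t\Sigma_t+\tfrac\kappa2\Sigma_tG_t\Sigma_t+\tfrac{\kappa_6}8\Sigma_tG_t^2\Sigma_t\Big]. \tag{S.7}$$

The resolvent identity gives $\Sigma_t=\Sigma+i\tau t\Sigma^2-\tau^2t^2\Sigma^2\Sigma_t$, and the last term has operator norm $O(t^2/p)$. Together with (S.6), this yields
$$V_t=O_*(1),\qquad\mathrm{Im}\,V_t=O_*(p^{-1/2}),\qquad G_t^2=O_*(p^{-1/2}),$$
$$\Sigma_t=\Sigma+i\tau t\Sigma^2+O_*(p^{-1/2}),\qquad\Sigma_tG_t\Sigma_t=\Sigma G\Sigma+i\tau t\,\Sigma\,\mathrm{diag}(\Sigma^2)\Sigma+O_*(p^{-1/2}).$$

If $\sigma_j$ are the eigenvalues of $\Sigma$, then $|\zeta_t|\le\zeta_0$ and
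$$\arg\zeta_t=\tfrac12\sum_j\{\arctan(\tau t\sigma_j)-\tau t\}=\tfrac{\tau t}2\sum_jg_j+O(|t|^3p^{-1/2}).$$
Hence $\mathrm{Im}\,\zeta_t=O_*(p^{-1/2})$. Replacing $t$ by $-t$ conjugates $\zeta_t$ and $V_t$, so only imaginary parts contribute to $\mathbb E_t[t\zeta_t]$ and $\mathbb E_t[t\zeta_tV_t]$. Both are therefore $O_*(p^{-1/2})$. The matrices they multiply in (S.7), namely $\tau\Sigma\,\mathrm{diag}(\Sigma^2)\Sigma$ and $\tau\Sigma^2$, have bounded Frobenius norm. Thus
$$2\nabla\hat z_7=\hat z_7\Sigma+\tfrac\kappa2\hat z_3\,\Sigma G\Sigma+O_*(p^{-1/2}).$$

Since $zM=2\nabla z$, it follows that
$$z\big(M-\Sigma-\tfrac\kappa2\Sigma G\Sigma\big)=2\nabla(z-\hat z_7)-(z-\hat z_7)\Sigma-\tfrac\kappa2(z-\hat z_3)\Sigma G\Sigma+O_*(p^{-1/2}).$$
On the events of Proposition 1, the right side has norm at most $C\sqrt p\,F_7+O_*(1)F_3+O_*(p^{-1/2})$. Here $\|F_7\|_{1+\eta}\le C/p$ and $\|F_3\|_{1+\eta}\le C/\sqrt p$. Divide by $z$, and apply Hölder's inequality with (S.5). The exceptional events contribute at most $Cpe^{-cp}$. ∎

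### S.1.5 Proof of Proposition 3

Since $c\le\varphi''\le C$, we have $c\,\mathrm{Id}\preceq\nabla^2\Phi\preceq C\,\mathrm{Id}$. We first establish convexity and the bound
$$\mathbb E_\pi\|\nabla A-\nabla B\|\le Cp^{-1/2}. \tag{S.8}$$
In both cases below, $\|\nabla B\|\le C(\sqrt p+\|\theta\|)$. For (S.8) we may therefore restrict to the event that $\theta\in\mathcal K$ and $\max_j|g_j|$ is below a small constant, whose complement has probability at most $e^{-cp}$.

*Case $\kappa\ge0$.* Duhamel's formula shows that the second derivative of $e^{is\theta}$ in a direction $v$ has trace norm at most $s^2\|v\|^2$. By Fourier inversion of $\varphi'''$, the second derivative of $\varphi'(\theta)$ has trace norm at most $C\|v\|^2$.

In the second derivative of $\sum_j\chi(2\varphi'(\theta)_{jj}-1)$, the terms containing $\chi'$ thus total at most $C\sup|\chi'|\,\|v\|^2$ in absolute value. The terms containing $\chi''$ total between $0$ and $C\|v\|^2$. So $c\,\mathrm{Id}\preceq\nabla^2B\preceq C\,\mathrm{Id}$ when $\sup|\chi'|$ is small. On the restricted event, $2\nabla B=\Sigma+\frac\kappa2\Sigma G\Sigma$, and Proposition 2 gives (S.8).

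*Case $\kappa<0$.* Here $B$ is the infimal convolution of $\Phi$ with a convex function. It is convex, with $C$-Lipschitz gradient $\varphi'(\theta-D_*)$, where $D_*$ is the minimizer. If $\omega>0$, it is $c$-strongly convex. If $\omega=0$, it equals $\frac12\operatorname{tr}\theta$ plus a $c$-strongly convex function of the off-diagonal entries.

Consider the trial point $D_0=-\frac\kappa2G$. By (S.6),
$$\|G\Sigma G\|^2\le\sum_jg_j^4(\Sigma^2)_{jj}=O_*(1/p).$$
Applying the resolvent identity twice gives
$$2\varphi'(\theta-D_0)=(\Sigma^{-1}+D_0)^{-1}=\Sigma+\tfrac\kappa2\Sigma G\Sigma+O_*(p^{-1/2}).$$
The gradient of the objective in $D$, evaluated at $D_0$, is therefore
$$-\mathrm{diag}\,\varphi'(\theta-D_0)+\tfrac12I+\omega D_0=\tfrac\kappa4\{G-\mathrm{diag}(\Sigma G\Sigma)\}+O_*(p^{-1/2}).$$

The matrices $\Sigma$ and $G$ do not depend on $\nu$. Since $\beta<1$, we may apply Proposition 2 to Ising spins, for which $\kappa=-2$ and $\mathrm{diag}(M)=I$. Taking diagonals shows that $\mathbb E_\pi[\|G-\mathrm{diag}(\Sigma G\Sigma)\|1_{\mathcal K}]\le Cp^{-1/2}$.

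The objective is $c$-strongly convex in $D$, so $\|D_*-D_0\|$ has expectation $O(p^{-1/2})$ on the restricted event. As $\varphi'$ is Lipschitz, Proposition 2 for $\nu$ now gives (S.8).

*The Wasserstein bound.* Suppose first that $B$ is $c$-strongly convex. Run stationary Langevin diffusions $X_t$ for $\Pi$ and $\widetilde X_t$ for $\widetilde\Pi$ with the same Brownian motion. Then
$$\tfrac d{dt}\|X_t-\widetilde X_t\|\le-cn\|X_t-\widetilde X_t\|+n\|(\nabla A-\nabla B)(X_t)\|.$$
Taking expectations and letting $t\to\infty$ gives $W_1(\Pi,\widetilde\Pi)\le C\,\mathbb E_\Pi\|\nabla A-\nabla B\|$.

In the Ising case, $A$ is also $\frac12\operatorname{tr}\theta$ plus a function of the off-diagonal entries. The diagonal is then independent of the remaining entries and has the same law under $\Pi$ and $\widetilde\Pi$. We couple the diagonals exactly and apply the same argument off the diagonal.

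Averaging over $\mathcal D$ with (2.3) and (S.8) completes the proof. ∎

### S.1.6 Proof of Theorem 2

Let $\varepsilon=p^{-a-1}$, $m=\tau^{-2}$ and $d=p(p+1)/2$. The potentials of $\Pi$ and $\widetilde\Pi$ are $m$-strongly convex, with $L$-Lipschitz gradients for $L=Cp^{a+2}$.

A density of this kind can be sampled within total variation $\varepsilon$ using polynomially many gradient evaluations (Dalalyan, 2017). The gradient of $B$ is computable to exponentially small error in polynomial time, using gradient descent in $D$ when $\kappa<0$. So the first stage runs in polynomial time.

*Choice of $N$.* Call the recursion in step 3, with $U$ in place of $\widehat U$, the *ideal chain*. For $h\le1/L$, the map $\theta\mapsto\theta-h\nabla U(\theta)$ is $(1-hm)$-Lipschitz.

Let $X_t$ be the stationary Langevin diffusion for $\Pi$. By Girsanov's theorem and the bound $\mathbb E_\Pi\|\nabla U\|^2\le Ld$, the Kullback–Leibler divergence of the law of $(X_{kh})_{k\le N}$ from that of the ideal chain started at $\Pi$ is at most
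$$\tfrac14\int_0^1\mathbb E\|\nabla U(X_t)-\nabla U(X_{h\lfloor t/h\rfloor})\|^2\,dt\le CL^2dh.$$
By Pinsker's inequality, we can take $N$ to be a fixed power of $p$ such that these two laws are within total variation $\varepsilon^2$.

Now take $b$ large in terms of $a$, $\beta$ and this power. Take $K$ from Theorem 1 and write $\mathcal G=\mathcal G_{b,K}$. The whole algorithm then runs in polynomial time.

*Good data.* By (2.3), Theorem 1, Proposition 3 and Markov's inequality, with probability at least $1-C/\sqrt{\log p}$ the data satisfy
$$\Pi(\mathcal G^c)\le p^{1-b},\qquad W_1(\Pi,\widetilde\Pi)\le r_1/4.$$
Fix such data.

*Good starting points.* The ideal chain started at $\Pi$ visits $\mathcal G^c$ at some time $0\le k\le N$ with probability at most $\varepsilon^2+(N+1)p^{1-b}\le2\varepsilon^2$. Let $\mathcal S\subseteq\mathcal G$ be the set of starting points from which this probability is at most $\varepsilon$. Then $\Pi(\mathcal S)\ge1-2\varepsilon$.

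The Wasserstein bound gives
$$\widetilde\Pi\{\mathrm{dist}(\cdot,\mathcal S)\le r_1\}\ge\tfrac34-2\varepsilon\ge\tfrac12.$$
Under an $m$-strongly log-concave law, the points at distance at least $u$ from a set of mass $1/2$ have mass at most $e^{-mu^2/2}$ (Bakry and Ledoux, 1996). Hence, for $b$ large,
$$\widetilde\Pi\{\mathrm{dist}(\cdot,\mathcal S)\ge r_b/2\}\le\varepsilon.$$
So with probability at least $1-2\varepsilon$, the first stage returns a point $\theta_0$ within $r_b/2$ of some $\vartheta_0\in\mathcal S$. Fix such a pair.

*Shadowing.* Drive three chains with the same noise: the algorithm's chain $\theta_k$, the ideal chain $\vartheta_k$ started at $\vartheta_0$, and an ideal chain $\vartheta_k'$ started at an independent draw from $\Pi$.

Suppose $\vartheta_k\in\mathcal G$ and $\|\theta_k-\vartheta_k\|\le r_b$. Then the algorithm does not stop at step $k$, and its computed drift is within $2np^{-b}$ of $\nabla U(\theta_k)$. Therefore
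$$\|\theta_{k+1}-\vartheta_{k+1}\|\le(1-hm)\|\theta_k-\vartheta_k\|+2hnp^{-b}.$$
By induction, as long as $\vartheta_0,\dots,\vartheta_{k-1}\in\mathcal G$,
$$\|\theta_k-\vartheta_k\|\le e^{-mkh}r_b/2+2np^{-b}/m\le r_b.$$
If $\vartheta_0'\in\mathcal G$, then $\|\vartheta_0-\vartheta_0'\|\le C\sqrt p$, and hence $\|\vartheta_k-\vartheta_k'\|\le C\sqrt p\,e^{-mkh}$.

*The last step.* With probability at least $1-2\varepsilon$, the points $\vartheta_0'$ and $\vartheta_0,\dots,\vartheta_{N-1}$ all lie in $\mathcal G$. This event is determined before the last noise variable is drawn. On it, $\theta_N$ and $\vartheta_N'$ are conditionally Gaussian with covariance $2h\,\mathrm{Id}$, and their means differ by at most $Cnp^{-b}$. Their conditional laws are thus within total variation $Cnp^{-b}/\sqrt h\le\varepsilon$.

The law of $\vartheta_N'$ is within $\varepsilon^2$ of $\Pi$. The errors sum to at most $6\varepsilon\le p^{-a}$. ∎

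### S.1.7 Proof of Theorem 3

Write $\Lambda=\log(1/\rho)$.

**Part 1.** We truncate the second moment by the energy, in the manner of Perry et al. (2020). Work at $\beta'^2=2.6\rho\Lambda<1$, and let
$$z^\dagger=\int f\,1\{f\le e^{0.7\rho\Lambda p}\}\,d\nu^p.$$
Under the planted law, $p^{-1}\log f(x;\theta)\to\beta'^2/4=0.65\rho\Lambda$ in probability. So $\mathbb E_\pi z^\dagger\to1$. For independent $x,y\sim\nu^p$,
$$\mathbb E_\pi(z^\dagger)^2\le\mathbb E\min\{e^{1.3\rho\Lambda pR^2},\,e^{0.7\rho\Lambda p}\}.$$

Chernoff's bound gives $\mathbb P(R\ge r)\le\exp\{-p[s\rho r-\rho^2(\cosh s-1)]\}$ for $s\ge0$. For $r\le3/4$, take $s=4r\Lambda/3\le\Lambda$ and use $\cosh s-1\le(s/\Lambda)^2/\rho$. This gives
$$\mathbb P(|R|\ge r)\le2\exp\{-p\rho r^2(\tfrac43\Lambda-2)\}.$$
For small $\rho$ we have $\frac43\Lambda-2>1.3\Lambda$, so the region $|R|\le3/4$ contributes $O(1)$. Since $\frac9{16}\cdot1.3>0.7$, the remaining region contributes $o(1)$.

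The Paley–Zygmund inequality now gives $\pi(z\ge1/4)\ge c$. By (S.1), $\mathbb E_\pi A\ge-C\sqrt p$. Hence $\beta<\beta'\le\beta_c$.

**A trapping estimate.** Let $\ell=\lfloor\epsilon\rho p\rfloor$, where $\epsilon$ is a small absolute constant fixed below and $\rho$ is small in terms of $\epsilon$. Let $d_H$ be the Hamming distance and $\mathcal B(x,k)$ the Hamming ball. Call $(x,\theta)$ *trapped* if
$$P_\theta\{y:\ell\le d_H(x,y)\le3\ell\}\le e^{-c_2p}P_\theta(\{x\}). \tag{S.9}$$
We show that for some $c_2>0$ this holds with $Q$-probability tending to one. In this calculation, $C$ denotes absolute constants.

Take $y$ with $k=d_H(x,y)\in[\ell,3\ell]$, and put $u=y-x$. Under $Q$,
$$\log\frac{f(y;\theta)}{f(x;\theta)}=u^\top Wx+\tfrac12u^\top Wu-\tfrac{\beta^2}{4p}\|yy^\top-xx^\top\|^2.$$
We have $\|u\|^2\le4k/\rho\le12\epsilon p$, and $\|x\|^2=(1+o(1))p$ with high probability. Hence
$$\|yy^\top-xx^\top\|^2\ge\tfrac12\|x+y\|^2\|u\|^2\ge2p(1-C\sqrt\epsilon)\|u\|^2.$$
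There are at most $e^{4\ell\Lambda}$ such $y$, and $u^\top Wu\sim N(0,2\beta^2\|u\|^4/p)$. By a union bound, with high probability $|u^\top Wu|\le C\sqrt\epsilon\,\beta^2\|u\|^2$ for all of them.

Since $\beta^2\|u\|^2\le10k\Lambda$, we can fix $\epsilon$ so that
$$\frac{P_\theta(\{y\})}{P_\theta(\{x\})}\le\rho^{-0.005k}\prod_{j:\,y_j\ne x_j}\Omega_j(y_j),\qquad\Omega_j(v)=\frac{\nu(v)}{\nu(x_j)}\,e^{(v-x_j)(Wx)_j-\beta^2(v-x_j)^2/2}.$$
The sum of these ratios over all such $y$ is at most
$$\rho^{0.005\ell}\prod_j\Big(1+\rho^{-0.01}\sum_{v\ne x_j}\Omega_j(v)\Big). \tag{S.10}$$

Given $x$, the vector $Wx$ has the law of $\beta p^{-1/2}(\|x\|Z+Z_0x)$, with independent standard normal $Z\in\mathbb R^p$ and $Z_0\in\mathbb R$. The logarithm of the $j$th factor is Lipschitz in $(Wx)_j$. By the law of large numbers, $p^{-1}$ times the logarithm of the product converges in probability to
$$\mathbb E\log\Big(1+\rho^{-0.01}\sum_{v\ne X}\Omega(v)\Big),$$
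where $\Omega$ is $\Omega_j$ with $(x_j,(Wx)_j)$ replaced by $(X,\beta Z_1)$, and $X\sim\nu$ is independent of $Z_1$.

For $s\in(0,1)$, we have $\log(1+\sum_va_v)\le\sum_va_v^s/s$. Also $\beta^2(v-X)^2/2\ge1.25\Lambda$, so
$$\mathbb E[\Omega(v)^s\mid X]\le(\nu(v)/\nu(X))^s\,\rho^{1.25s(1-s)}.$$
When $X=0$, take $s=0.9$, and the bound is at most $\rho^{1.0125}$. When $X\ne0$, which has probability $\rho$, take $s=0.1$, and the bound is at most $2\rho^{0.0125}$. So the limit above is at most $C\rho$.

Thus (S.10) is at most $\exp\{-p\rho(0.005\epsilon\Lambda-C)+o(p)\}$. This proves (S.9) for small $\rho$.

The law $\pi(d\theta)P_\theta(dx)$ has density $1/z$ with respect to $Q$. It gives an event $E$ probability at most $Q(E)/\delta+\pi(z<\delta)$, for every $\delta>0$. By (S.5), events of vanishing $Q$-probability also have vanishing probability under this law.

**Part 2.** With probability tending to one, $(x,\theta)$ is trapped. Also $P_\theta(\mathcal B(x,\ell))=o(1)$ by Lemma S.1(ii), since points of this ball have overlap at least $1/2$ with $x$.

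By invariance, the probability that the chain started at $x$ lies in a set $S$ at a given time is at most $P_\theta(S)/P_\theta(\{x\})$. To leave $\mathcal B(x,\ell)$, the chain must enter the set in (S.9). By a union bound, it stays in the ball for $e^{c_2p/2}$ steps with probability $1-o(1)$.

**Part 3.** Define
$$J(x,\theta)=\log\int_{\mathcal B(x,2\ell)}f(y;\theta)\,\nu^p(dy).$$
Under $Q$, we have $\theta_s=W_s+\sqrt{1-s^2}\,\beta^2xx^\top/p$, where $W_s\sim\pi$ is independent of $x$. Put $\theta^+=W_s+\beta^2xx^\top/p$.

With high probability $\langle x,y\rangle\ge p/2$ throughout $\mathcal B(x,2\ell)$. Hence $J(x,\theta_s)\le J(x,\theta^+)-2c_sp$ for some $c_s>0$. Given $x$, the variables $J(x,\theta^+)$ and $J(x,\theta)$ have the same law and concentrate as in (S.1). Therefore, with probability tending to one,
$$(x,\theta)\text{ is trapped}\qquad\text{and}\qquad J(x,\theta_s)\le J(x,\theta)-c_sp.$$

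This statement transfers to $\theta\sim\pi$ and $x\sim P_\theta$. By the accuracy assumption, it then transfers to $x=Y(\theta,\xi)$. The pair $(\theta,\theta_s)$ is exchangeable, so for $y=Y(\theta_s,\xi)$ we also have, with probability tending to one,
$$(y,\theta_s)\text{ is trapped}\qquad\text{and}\qquad J(y,\theta)\le J(y,\theta_s)-c_sp.$$

Suppose both statements hold and $d_H(x,y)\le\ell$. Then $\mathcal B(x,\ell)\subseteq\mathcal B(y,2\ell)\subseteq\mathcal B(x,3\ell)$, so (S.9) gives $J(y,\theta)=J(x,\theta)+o(1)$. Symmetrically, $J(x,\theta_s)=J(y,\theta_s)+o(1)$. Adding the two inequalities yields $2c_sp\le o(1)$, a contradiction. Hence $d_H(x,y)>\ell$ with probability tending to one. ∎
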